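\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Confirmation under attack in anonymous DAG-based ledgers: A sharp high-load threshold and a feedback policy against rate-limited adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what any rule for choosing parents can achieve in a DAG-based distributed ledger under attack. Blocks have at most $k\ge2$ parents, the ledger accepts $\lambda$ blocks per unit time, the delay is at most $h$, and honest nodes hold a share $p$ of the writing power. The adversary publishes at a limited rate, but it is adaptive, sees blocks in flight and schedules their delivery. We study the high-load regime $\lambda h\to\infty$. If $pk<1$ and issuers are anonymous, with one block each, then every rule can be forced to accumulate a linearly growing backlog of unapproved honest blocks. If $pk\ge1+\varepsilon$, we give a feedback policy under which, with high probability, a block is approved by every honest block issued at least $(1+\varepsilon+o(1))(h+\sigma)\log_k(\lambda h)$ after it. Here $\sigma\le h$ bounds the difference between the times at which two nodes receive the same block. The policy needs $\lambda$, the delay bounds and a common clock, but not $p$. It uses at most $(1+\varepsilon)/p$ parents per block on average, and about $1/p$ are necessary. Even without an attack, no rule can guarantee confirmation before $h\log_k(\lambda h)-6h$. Hence, when nodes share a common view ($\sigma=0$), an attack below the threshold has no first-order effect on the optimal confirmation time.
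\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed ledger based on a Directed Acyclic Graph (DAG) lets many participants write at once. Each new block names a few earlier blocks as its parents, and a block becomes a permanent part of the ledger when all later honest blocks approve it, directly or indirectly. A malicious participant can choose its parents so as to obstruct this process. A designer therefore needs to know how much malicious writing power can be tolerated, how many parents this takes, and how long users must wait for confirmation.

Ferraro, Penzkofer, King and Shorten \cite{FPKS} approached this problem through control theory. They studied the \emph{Tips Inflation Attack} on the Tangle \cite{Popov}, in which the adversary never approves an unapproved block, or \emph{tip}. Suppose that honest nodes hold a share $p$ of the writing power and select $k$ tips uniformly at random. Their fluid model then has a locally stable equilibrium when $pk>1$, and a feedback law that raises $k$ keeps the fluid tip count bounded. They point out that the attack retains an effect under this law, and they leave more elaborate controllers to future work.

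Camargo et al.\ \cite{CPMS} found the same threshold in a stochastic model, for the same rule and attack, and estimated the probability that a block expires before its first approval. Zhao et al.\ \cite{Zhao} proposed to keep blocks with an outdated past out of the tip pool. Without an adversary, uniform selection is known to give stable tip pools under heterogeneous delays \cite{MARR} and a one-ended limit graph \cite{DG,FKD}. A logarithmic confirmation time in that setting is supported by a heuristic calculation \cite{Popov} and by simulations \cite{Kusmierz}. Sparse DAGs have also been used for Byzantine agreement in a fixed committee \cite{Masses,Clownfish}. The protocol of \cite{Masses}, for example, tolerates less than one third of faulty members, with a number of parents proportional to a security parameter.

These works concern particular rules. They do not decide whether the threshold $pk=1$ is a weakness of uniform selection or a limit of the data structure. Nor do they bound the confirmation time of a Tangle against an arbitrary attack. We address both questions for a rate-limited adaptive adversary, when the number $n=\lambda h$ of blocks per network delay is large. The contributions are the following.

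\begin{itemize}
\item \emph{Limits of every rule} (Theorem \ref{thm:limits}). Suppose that issuers are anonymous, with one block each, and that the adversary sees blocks in flight. Then any rule needs about $1/p$ parents per block to avoid a linear backlog of honest blocks. In particular, no rule works when $pk<1$ and $n$ is large.
\item \emph{A policy that attains the threshold} (Theorem \ref{thm:main}). For $pk\ge1+\varepsilon$, one policy withstands every adversary in the model, including one that holds most of the writing power when $k\ge3$. It uses the rate, the delay bounds and a common clock. Without knowing $p$, it spends at most $(1+\varepsilon)/p$ parents per block on average.
\item \emph{The optimal confirmation time.} When nodes share a common view, as in \cite{FPKS}, the policy confirms within $(1+\varepsilon+o(1))h\log_k n$ with high probability. No rule can guarantee less than $h\log_k n-6h$, even without an attack. With adversarial local views the policy loses at most a further factor of two.
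\end{itemize}

For comparison, when $k=2$ the leading term $h\log_2n$ is about $1.44\,h\ln n$. The heuristic of \cite{Popov} gives about $2.84\,h\ln n$ for uniform selection with no adversary.

The main new ingredient is a max--min rule for choosing parents, whose value the adversary cannot lower by offering more candidates. Several other ingredients are borrowed. Feeding the tip count back into the number of parents is the idea of \cite{FPKS}. Our test of whether a tip is up to date is related to the condition in \cite{Zhao}. Staggered deadlines are a classical way to reconcile local views \cite{DS}. We also use exponential drift bounds \cite{Hajek} and the alteration method \cite{AS}. The logarithmic lower bound is the usual Moore counting argument.

\section{Structure of the paper}

Section \ref{sec:tangle} fixes the terminology and Section \ref{sec:attack} describes a disguised form of tips inflation. Section \ref{sec:model} gives the model and proves the lower bounds. Section \ref{sec:control} presents the policy and proves its stability, its cost and its confirmation time. Section \ref{sec:impl} discusses implementation, and Section \ref{sec:concl} lists the questions that remain open.

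\section{The Tangle}\label{sec:tangle}

The Tangle is a growing DAG whose vertices are called blocks. It starts from a single block, the genesis. Every other block has at least one and at most $k$ parents, where $k\ge2$ is fixed. A block $b$ \emph{approves} $v$ if $v=b$ or if $v$ can be reached from $b$ by following parent links. A \emph{tip} of a set of blocks is a member that has no child in the set. Every member of a finite set is approved by one of its tips.

We say that $v$ is \emph{confirmed at time $t$} if every honest block issued at or after time $t$ approves $v$. This is a quantitative form of the definition in \cite{GSWV}. As in \cite{FPKS}, conflicts between transactions are left to a separate mechanism, so any blocks may be approved together.

\subsection{Rules for selecting parents}

A \emph{rule} is any randomised procedure by which an honest node selects parents among the blocks it has received. It may use the current time, those blocks and their times of receipt. It may vary the number of parents, ignore suspicious blocks, and select blocks that are not tips. Uniform selection, random walk selection and the controller of \cite{FPKS} capped at $k$ parents are all rules in this sense.

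\section{Tips inflation by cloning}\label{sec:attack}

Under the Tips Inflation Attack, tips appear at rate $\lambda$ and are removed at rate at most $pk\lambda$. This count does not show that honest blocks must suffer when $pk<1$. Honest nodes need not approve the attacker's blocks, and a block with only old parents is easy to recognise.

The attack can, however, be disguised. An adversary that sees an honest block in flight can issue \emph{clones}: blocks with the same parents and different transactions, delivered at the same moment. The clones remove no further tips, and other nodes cannot tell which block is the original. To be sure of approving the original, they must approve all of them. This is the attack behind our lower bound.

In the other direction, a defence must do more than control the number of tips. Two chains that never meet have only two tips, yet if honest nodes keep extending both, only the genesis is ever confirmed.

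\section{Model}\label{sec:model}

Fix $\lambda,h>0$, $\sigma\in[0,h]$ and $p\in(0,1]$. Put $q=1-p$ and $n=\lambda h$. The intervals $[ih,(i+1)h)$, $i=0,1,\dots$, are called \emph{slots}.

Each block other than the genesis has a nonnegative \emph{release time}, which is not earlier than those of its parents. Let $G(s)$ consist of the genesis and the blocks released strictly before $s$. The \emph{view} $V(s)$ of a node consists of the genesis and the blocks it has received strictly before $s$. A view contains the parents of its members. We assume the following.

\begin{itemize}
\item[(A1)] \emph{Issuance.} Honest blocks are issued at the points of a Poisson process of rate $p\lambda$ on $[0,\infty)$, each by a different node. Besides its parents, a block has a header, which the rule may fill in and anybody may copy, and a label, which stands for its transaction and hash. Honest labels are independent and uniform on $[0,1]$, and are drawn after the parents and header are fixed. Nothing else identifies the issuer.
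\item[(A2)] \emph{Delays.} The view of every honest node satisfies
\begin{equation}\label{eq:skew}
G(s-\sigma)\subseteq V(s)\subseteq G(s).
\end{equation}
An honest block issued at time $t$ is released in $[t,t+h]$ and is received by every honest node by time $t+h$.
\item[(A3)] \emph{Writing power.} The adversary releases at most $qn$ blocks of its own in each slot.
\end{itemize}

Subject to these constraints, the adversary chooses its blocks, all release times and all times of receipt. It knows the rule and the entire past, and it sees each honest block when that block is issued. It cannot foresee future arrivals or coin tosses. We write $\F_t$ for the history before time $t$.

The global Tangle of \cite{FPKS} corresponds to $\sigma=0$, with each honest block released exactly $h$ after it is issued. The case $\sigma=h$ is the usual bounded-delay network \cite{PSS}. Assumption (A3) idealises an access control layer such as \cite{Cullen}; it excludes saving up blocks for one very large burst. Anonymity and the distinctness of issuers are used only in Theorem \ref{thm:limits}(a).

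We use the following variables:
\begin{itemize}
\item[1)] $B(s)$ is the union of $G(s)$ and the honest blocks issued before $s$;
\item[2)] $L(s)$ is the number of tips of $G(s)$;
\item[3)] $Z(s)$ is the number of tips of $B(s)$, and $U(s)$ is the number of these that are honest;
\item[4)] $R(s)$ is the total number of parent links of the honest blocks issued before $s$.
\end{itemize}
By (A2), every honest view satisfies
\begin{equation}\label{eq:sandwich}
B(s-h)\subseteq V(s)\subseteq G(s)\subseteq B(s).
\end{equation}

We need two standard Chernoff bounds. If $S$ is binomial or Poisson with mean $\mu$, and $x>0$, then $\PP(S\le(1-x)\mu)\le e^{-x^2\mu/2}$. Moreover, $\PP(S\ge y)\le e^{-c(x)y}$ for all $y\ge(1+x)\mu$, where $c(x)>0$. Recall also that a sum of $N$ indicators, each having conditional mean at least $\gamma$ given the earlier ones, stochastically dominates a binomial variable with parameters $N$ and $\gamma$.

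\subsection{Limits of every rule}

\begin{thm}\label{thm:limits}
Assume (A1)--(A3), fix any rule, and put $\rho=1/n+e^{-pn/8}$.
\begin{itemize}
\item[(a)] There is an adversary for which, almost surely, as $t\to\infty$ through multiples of $h$,
\begin{equation}\label{eq:lower}
\liminf\frac{R(t)+(2/p)\,U(t)}{\lambda t}\ge1-\rho .
\end{equation}
In particular, $\liminf U(t)/(p\lambda t)\ge(1-pk-\rho)/2$ almost surely.
\item[(b)] Let $p\ge1/k$. Suppose that there are no adversarial blocks and that every block is received exactly $h$ after it is issued. Let $s\ge h$ and $0\le T\le h(\log_kn-6)$. With probability at least $1-2e^{-pn/8}$, at least half of the blocks issued in $[s-h,s)$ are not confirmed at time $s+T$.
\end{itemize}
\end{thm}

\begin{proof}
(a) The adversary releases each honest block, and delivers it to all nodes, exactly $h$ after it is issued. It therefore knows the number $N$ of honest blocks issued in a slot by the time the first of them is released. If $N\ge pn/2$, it shares $\lfloor qn\rfloor$ clones among these blocks as evenly as possible. Otherwise it makes no clones. A clone has the parents and header of its original and an independent uniform label. It is released and delivered together with the original. This respects (A2) and (A3).

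Call an honest block together with its clones a \emph{family}. The size $z_f$ of a family $f$ satisfies
\[
z_f\le1+\lceil2q/p\rceil\le2/p.
\]
The total sizes of the families in different slots are independent and identically distributed, with mean at least
\[
pn+\lfloor qn\rfloor(1-e^{-pn/8})\ge(1-\rho)n.
\]

Let $\mathcal G$ record the issue times and, for each family, its parents, its header and its unordered set of labels. The labels within a family are exchangeable. Neither the later issuers nor the adversary make any use of which member is honest. Hence, given $\mathcal G$, the honest members of the families are independent, and each is uniform in its family.

Let $t$ be a multiple of $h$, and consider the families whose originals were issued before $t$. Let $r_f$ be the number of members of $f$ that are parents of an honest block issued before $t$. Then $r_f$ is $\mathcal G$-measurable and $\sum_fr_f\le R(t)$. A clone has the same parents as its original, so an honest block that is not among these $r_f$ members is a tip of $B(t)$. Therefore
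\[
\E[U(t)\mid\mathcal G]=\sum_f\frac{z_f-r_f}{z_f}\ge\frac p2\Big(\sum_fz_f-R(t)\Big).
\]
Given $\mathcal G$, the variable $U(t)$ is a sum of independent indicators, and their number is almost surely $O(t)$. Hoeffding's inequality and the Borel--Cantelli lemma give $U(t)-\E[U(t)\mid\mathcal G]=o(t)$ almost surely. The strong law for $\sum_fz_f$ now gives (\ref{eq:lower}). The last claim follows from $\limsup R(t)/(\lambda t)\le pk$.

(b) With the stated probability, at least $pn/2$ blocks are issued in $[s-h,s)$, and some block $b$ is issued in $[s+T,s+T+h)$. Each link between honest blocks goes back in time by more than $h$. A block of the first interval that $b$ approves is therefore at distance less than $T/h+2\le\log_kn-4$ from $b$. There are at most $2n/k^4\le n/(4k)\le pn/4$ such blocks.
\end{proof}

\emph{Remark:} If $pk<1-\rho$, a fixed fraction of all honest blocks issued so far have no approval at all, so waiting times grow linearly with the age of the ledger. For any $p$, Fatou's lemma and (\ref{eq:lower}) show that a rule with $\E U(t)=o(t)$ must use at least $(1-\rho)/p$ parents per honest block on average.

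\section{Control algorithm}\label{sec:control}

The policy has two feedback loops. Most issuers work at \emph{level $0$}, where they regulate the number of tips. The others work at levels $1,\dots,J$, where they merge old parts of the ledger. An issuer at one of these levels maximises the approval probability of its worst served target. Its feasible choices include sampling from the honest blocks of the previous level, although it cannot identify them. Its optimum is thus at least as good as that choice, whatever other candidates the adversary supplies. This makes the approval probability grow by a factor close to $k$ per level.

Once some block approves a long initial part of the ledger, all honest blocks must inherit this property. For a node with view $V$, define the \emph{horizon}
\[
H(u)=\max\{s\le u:\ \text{some block of $V(u)$ approves every block of $V(s)$}\}.
\]
The maximum exists because $V$ is a left-continuous step function and $V(0)$ contains only the genesis. The function $H$ is nondecreasing.

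For a node issuing at time $t$, an \emph{anchor} is a block of $V(t)$ that approves all of $V(H(t))$. For $\beta\ge0$, a block is \emph{$\beta$-current} for this node if it approves all of
\[
V\big(H(t-\beta)-\beta\big).
\]
This condition becomes weaker as $\beta$ increases. An anchor always exists and is $\beta$-current for every $\beta\ge0$. A block with a $\beta$-current parent is itself $\beta$-current.

The policy is Algorithm \ref{alg:main}. In it, time is measured in units of $h$, and the parameters are those of Section \ref{sec:param}.

\begin{algorithm}
\caption{Parent selection by a node with view $V$ at time $t$}\label{alg:main}
\begin{algorithmic}[1]
\State Draw a level $j\in\{0,\dots,J\}$ with probabilities $\pi_0,\dots,\pi_J$.
\If{$j=0$}
\State Let $\mathcal T$ be the set of tips of $V(t)$, and $\mathcal C$ the set of its $3(t\bmod D)$-current members.
\State If $|\mathcal C|\ge Mn$, draw the first parent uniformly from $\mathcal C$. Otherwise take an anchor.
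\State If $|\mathcal T|\ge\Theta n$, add $k-1$ \emph{extra} parents by independent uniform draws from $\mathcal T$.
\Else
\State Call a set of at most $k$ blocks of $V(t)$ \emph{admissible} if it contains a $\beta_j$-current block.
\State Find a probability law $\mu$ on admissible sets that maximises
\[
\min_{v\in V(t-a_j)}\ \mu\{P:\ \text{some block of $P$ approves $v$}\}.
\]
\State Draw the set of parents from $\mu$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $k\ge2$ and $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Assume (A1)--(A3), let $n=\lambda h\ge C$, and fix $1\le\ell\le n^{1/5}$. Let honest nodes share a clock and follow Algorithm \ref{alg:main}, whose parameters depend only on $k,\varepsilon,\ell,\lambda,h,\sigma$. Then for every $p\in[(1+\varepsilon)/k,1]$, every adversary and every $s\ge0$:
\begin{itemize}
\item[(i)] With probability at least $1-e^{-\ell}$, all blocks of $B(s)$ are confirmed at time $s+T$, where
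\[
T=(1+\varepsilon)(h+\sigma)\log_kn+C\ell h .
\]
Moreover, almost surely every block is eventually confirmed.
\item[(ii)] $\PP(L(s)>Cn)\le e^{-n/C}$.
\item[(iii)] $\E R(s)\le(1+\varepsilon)\,\E|B(s)|+Cn$.
\end{itemize}
\end{thm}

Taking $\ell=\sqrt{\ln n}$ gives the confirmation time stated in the abstract. Since $\E|B(s)|\le\lambda s+n+1$, part (iii) bounds the long-run mean number of parents of an honest block by $(1+\varepsilon)/p$. If the adversary issues nothing, the bound is $1+\varepsilon$.

For the rest of this section we take $h=1$, so that $\lambda=n$ and $\sigma\le1$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\varepsilon$ and may change from line to line. We assume that $n$ is large in terms of $k$ and $\varepsilon$.

\subsection{Choice of the parameters}\label{sec:param}

For level $0$, put
\begin{equation}\label{eq:const}
\delta=\frac{\varepsilon}{12k^2},\qquad M=\frac{12k}{\delta},\qquad D=\Big\lceil\frac{M+2k+6}{\delta}\Big\rceil,\qquad \Theta=\frac{2k(3D+7k)}{\delta},
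\end{equation}
and $\pi_0=1-\delta$. Put also $\Theta_1=\Theta+3kD+3D$ and $\Lambda=\Theta_1+3D+4$. We will show that $\Lambda n$ bounds the number of tips with high probability.

Next we define numbers $\gamma_j$, which will be lower bounds for the optimum at level $j$. Choose $\eta\le1/2$, with $1/\eta$ an integer, so small that
\[
\kappa:=(1-\eta)^3k^{1-\eta}\ge k^{1/(1+\varepsilon/2)}.
\]
Starting from $\gamma_1=1/(\Lambda n)$, set
\[
\gamma_{j+1}=\begin{cases}(1-\eta)^3\gamma_j&\text{if $j\eta$ is an integer},\\ (1-\eta)^3k\gamma_j&\text{otherwise},\end{cases}
\]
and stop at the first index $J_1$ with $\gamma_{J_1}>\eta/k$. Level $1$, and the levels $j+1$ given by the first case, are called \emph{refresh levels}. We have
\begin{equation}\label{eq:gamma}
\kappa^{j-1}\le\Lambda n\,\gamma_j\le k^{j-1}\quad(j\le J_1),\qquad J_1\le(1+\varepsilon/2)\log_kn+C.
\end{equation}

For the remaining levels, put
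\[
m_j=(2\Lambda n)^{-(2/3)^{J-j}}\qquad(J_1\le j\le J),
\]
where $J\ge J_1$ is the least integer for which $m_{J_1}\ge1-\eta/k$. Then $1\le J-J_1\le C\ln\ln n$, and minimality gives $m_j\le(1-\eta/k)^{2/3}$ for all these $j$. Note that $m_{j+1}=m_j^{3/2}$ and $m_J=1/(2\Lambda n)$. Set $\gamma_j=1-m_j$ for $J_1<j\le J$. Thus $\gamma_j\ge1-m_j$ for $J_1\le j\le J$.

With $K=2\eta^{-2}\ln(16ek/\eta)$, define for $1\le j\le J$
\[
N_j=\begin{cases}\lceil K(j+\ell)/\gamma_j\rceil&j<J_1,\\ \lceil n^{3/4}\rceil&j\ge J_1,\end{cases}
\qquad
\pi_j=\frac{\delta\sqrt{N_j}}{\sum_{i=1}^J\sqrt{N_i}},\qquad w_j=\frac{2kN_j}{\pi_jn}.
\]
Here $N_j$ is the number of honest blocks needed at level $j$, and $w_j$ is the time allowed for them to arrive. Finally, put
\[
a_1=w_1+1,\qquad a_{j+1}=a_j+w_j+w_{j+1}+1+\sigma .
\]
Put $\beta_j=0$ at refresh levels, and $\beta_{j}=\beta_{j-1}+w_{j-1}+w_{j}+3$ at all other levels $j\geq 2$.

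By (\ref{eq:gamma}), $N_j\le Cj\ell n\kappa^{-j}$ for $j<J_1$. Hence $\sum_{j}\sqrt{N_j}\le C\sqrt{\ell n}$. A run of consecutive levels without a refresh has length at most $1/\eta+J-J_1$. It follows that
\begin{equation}\label{eq:windows}
\sum_{j=1}^Jw_j=\frac{2k}{\delta n}\Big(\sum_{j=1}^J\sqrt{N_j}\Big)^2\le C\ell,
\qquad
\beta^*:=\max\{3D,\beta_1,\dots,\beta_J\}\le C(\ell+\ln\ln n).
\end{equation}
By construction, every honest block is $\beta^*$-current for its issuer.

\subsection{Stability of the tip pool}

The first lemma lets one node rely on a block that was current for another. It holds in every execution.

\begin{lem}\label{lem:inherit}
Suppose that a block is $\beta'$-current for a node issuing at time $t'$. Then it is $\beta$-current for every node issuing at time $t\ge t'$, provided that $\beta\ge\beta'+(t-t')+2\sigma$.
\end{lem}

\begin{proof}
Use primes for the view and horizon of the earlier node. By (\ref{eq:skew}), a block of $V(u)$ that approves $V(s)$ belongs to $V'(u+\sigma)$ and approves $V'(s-\sigma)$. Hence $H(u)\le H'(u+\sigma)+\sigma$. Since $t-\beta+\sigma\le t'-\beta'$, this gives $H(t-\beta)\le H'(t'-\beta')+\sigma$. Using (\ref{eq:skew}) again,
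\[
V\big(H(t-\beta)-\beta\big)\subseteq V'\big(H'(t'-\beta')+2\sigma-\beta\big)\subseteq V'\big(H'(t'-\beta')-\beta'\big).\qedhere
\]
\end{proof}

Call $[iD,(i+1)D)$ an \emph{epoch}. Fix an epoch $[t_0,t_1)$. Let $N_{\rm h}$ be the number of honest blocks issued in it, $N_{\rm a}$ the number of adversarial blocks released in it, and $N_{\rm x}$ the number of extra draws made in it. The next lemma says that the honest blocks contribute almost nothing to the tip count, even though their first parents must be current. The extra draws are then free to offset the adversary.

\begin{lem}\label{lem:epoch}
Given $\F_{t_0}$, with probability at least $1-e^{-cn}$ the following all hold: each slot of the epoch contains at most $2n$ honest issue times; at least $(1-2\delta)pnD$ blocks of level $0$ are issued; and
\begin{equation}\label{eq:balance}
Z(t_1)\le Z(t_0)+N_{\rm a}-N_{\rm x}+5\delta nD .
\end{equation}
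\end{lem}

\begin{proof}
The first two claims follow from the Chernoff bounds. So does the fact that at most $2\delta nD$ honest blocks of positive level are issued.

Consider the level $0$ draws made at times $t\in[t_0+1,t_1)$. A draw from $\mathcal C$ is \emph{useful} if it lands on a tip of $B(t)$. An extra draw is \emph{useful} if it lands on a tip of $B(t)$ that belongs to $B(t_0)$ and has not already been chosen by the same issuer. The other draws are \emph{wasted}. Taking an anchor is not counted as a draw. Useful draws land on distinct blocks.

Suppose that no slot of the epoch has yet had more than $2n$ honest blocks. By (\ref{eq:sandwich}), $|B(t)\setminus V(t)|\le|B(t)\setminus B(t-1)|\le6n$. Thus at most $6kn$ tips of $V(t)$ fail to be tips of $B(t)$. Also $|B(t)\setminus B(t_0)|\le3nD$. A draw from $\mathcal C$ is therefore wasted with conditional probability at most $6k/M=\delta/2$. An extra draw is wasted with conditional probability at most $(3D+7k)/\Theta=\delta/(2k)$.

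Before any slot exceeds $2n$ honest blocks, there are at most $2nD$ draws of the first kind and $2knD$ of the second. Apply Azuma's inequality, stopping if a slot exceeds this number. Outside an event of probability $e^{-cn}$, all the preceding counts hold and at most $2\delta nD+2n$ draws are wasted. Assume this from now on.

Let $t_*$ be the last time in $[t_0+1,t_1)$ at which a level $0$ issuer finds $|\mathcal C|<Mn$. If there is none, let $t_*=t_0+1$. Let $S_0$ be the set of level $0$ blocks issued in $[t_0,t_*-1)$ that are tips of $B(t_*)$. In the second case $S_0$ is empty. In the first case, each member of $S_0$ is a tip in the view of the issuer at $t_*$, by (\ref{eq:sandwich}). A member issued at $t'$ was $3(t'-t_0)$-current for its own issuer. Since $t_*-t'\ge\sigma$, Lemma \ref{lem:inherit} shows that it is $3(t_*-t_0)$-current for the issuer at $t_*$. So $S_0\subseteq\mathcal C$, and in both cases $|S_0|\le Mn$.

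Let $S$ be the union of $S_0$, the tips of $B(t_0)$, the adversarial and positive-level blocks of the epoch, and the level $0$ blocks issued in $[t_*-1,t_1)$. If $N_*$ blocks of level $0$ are issued in $(t_*,t_1)$, then
\[
|S|\le Z(t_0)+N_{\rm a}+2\delta nD+(M+4)n+N_* .
\]
For every $t\in[t_*,t_1]$, all tips of $B(t)$ lie in $S$. Hence all useful draws from $\mathcal C$ after $t_*$ land in $S$. Useful extra draws land on tips of $B(t_0)$, which also lie in $S$. Every level $0$ issuer after $t_*$ draws from $\mathcal C$, and at most $2kn$ extra draws are made in the first slot. So at least
\[
N_*+N_{\rm x}-2kn-(2\delta nD+2n)
\]
members of $S$ have a child in $B(t_1)$. Subtracting this from $|S|$ and using $M+2k+6\le\delta D$ gives (\ref{eq:balance}).
\end{proof}

Call an epoch \emph{good} if the conclusions of Lemma \ref{lem:epoch} hold.

\begin{lem}\label{lem:tips}
For every real $s$, $\PP(L(s)>\Lambda n)\le e^{-cn}$. For every integer $i_0\ge0$, almost surely,
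\[
\limsup_{s\to\infty}\PP(L(s)>\Lambda n\mid\F_{i_0D})\le e^{-cn}.
\]
\end{lem}

\begin{proof}
Consider a good epoch with $Z(t_0)\ge(\Theta+3kD)n$. At most $3knD$ tips of $B(t_0)$ acquire a child during the epoch. By (\ref{eq:sandwich}), every level $0$ issuer after the first slot sees at least $\Theta n$ tips. Since $2/D\le\delta$,
\[
N_{\rm x}\ge(k-1)\big((1-2\delta)pD-2\big)n\ge\big((k-1)p-3k\delta\big)nD .
\]
Now (\ref{eq:balance}), together with $N_{\rm a}\le(1-p)nD$ and $pk\ge1+\varepsilon$, gives
\[
Z(t_1)-Z(t_0)\le\big(1-pk+(3k+5)\delta\big)nD\le-\varepsilon nD/2\le-n .
\]
In a good epoch with $Z(t_0)<(\Theta+3kD)n$, we have $Z(t_1)\le\Theta_1n$.

Put $Y_i=(Z(iD)/n-\Theta_1)^+$. We have shown that $Y_{i+1}\le(Y_i-1)^+$ if epoch $i$ is good. In any epoch, $Y_{i+1}\le(Y_i-1)^++1+D+N_{\rm h}/n$. The variable $N_{\rm h}$ is Poisson and independent of $\F_{iD}$, with $\E e^{2N_{\rm h}/n}\le C$. By the Cauchy--Schwarz inequality,
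\[
\E[e^{Y_{i+1}}\mid\F_{iD}]\le(1+\zeta)\,e^{(Y_i-1)^+},\qquad\zeta=e^{-cn}\le1/3 .
\]
Since $e^{(y-1)^+}-1\le(e^y-1)/e$ for $y\ge0$, we obtain $\E[e^{Y_{i+1}}-1\mid\F_{iD}]\le\zeta+\frac12(e^{Y_i}-1)$. Iteration and Markov's inequality give
\begin{equation}\label{eq:drift}
\PP(Y_i>1\mid\F_{i_0D})\le2\zeta+2^{i_0-i}(e^{Y_{i_0}}-1)\qquad(i\ge i_0).
\end{equation}

If $iD+1\le s<(i+1)D+1$, then $B(iD)\subseteq G(s)$, and so
\[
L(s)\le Z(iD)+|B(s)\setminus B(iD)| .
\]
The last term is at most $3(D+1)n$, except with conditional probability $e^{-cn}$. Both claims now follow from (\ref{eq:drift}), using $Y_0=0$ for the first. For $s<1$ it suffices to note that $L(s)\le|B(1)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Part (ii) follows from Lemma \ref{lem:tips}. For (iii), note that in every epoch $N_{\rm x}\le(k-1)N_{\rm h}$ and $Z(t_1)\le Z(t_0)+N_{\rm a}+N_{\rm h}$. Hence
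\[
N_{\rm x}\le Z(t_0)-Z(t_1)+N_{\rm a}+kN_{\rm h}.
\]
Use this bound when the epoch is not good, and (\ref{eq:balance}) when it is. By the Cauchy--Schwarz inequality, the term $kN_{\rm h}$ then contributes at most $\delta nD$ to the expectation. Blocks of positive level have at most $k\delta nD$ parent links in expectation. Therefore
\[
\E[R(t_1)-R(t_0)]\le\E[Z(t_0)-Z(t_1)]+\E[N_{\rm h}+N_{\rm a}]+(k+6)\delta nD .
\]
The last term is at most $\varepsilon pnD=\varepsilon\E N_{\rm h}$. Sum over the epochs completed by time $s$, using $Z\ge1=Z(0)$. The unfinished epoch adds at most $knD$ in expectation.
\end{proof}

\subsection{Confirmation time}

We follow the merging process through one sequence of time windows. The windows belong to the analysis only; the nodes do not know them. Fix $u_1\ge0$ and put
\[
u_{j+1}=u_j+w_j+1,\qquad I_j=[u_j,u_j+w_j),\qquad s_0=u_1-1,\qquad s_j=u_j-a_j-\sigma
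\]
for $1\le j\le J$. The definition of $a_j$ gives $u_j+w_j-a_j=s_{j-1}$. By (\ref{eq:skew}), the targets of a level $j$ issuer at time $t\in I_j$ therefore satisfy
\begin{equation}\label{eq:targets}
G(s_j)\subseteq V(t-a_j)\subseteq G(s_{j-1}).
\end{equation}
Thus every target at one level was a target for all issuers at the previous level. Let $\mathcal E_0$ be the event that $L(s_j)\le\Lambda n$ for $0\le j\le J$. All the $s_j$ are less than $u_1$, so $\mathcal E_0$ and the sets $G(s_j)$ are determined by $\F_{u_1}$.

\begin{lem}\label{lem:merge}
On $\mathcal E_0$, with conditional probability at least $1-e^{-\ell}/2$ given $\F_{u_1}$, some honest block issued in $I_J$ approves all of $G(s_J)$.
\end{lem}

\begin{proof}
Let $\mathcal A_j$ consist of the first $N_j$ honest blocks of level $j$ issued in $I_j$. Say that \emph{stage $j$ succeeds} if there are at least $N_j$ such blocks and the following holds.
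\begin{itemize}
\item For $j<J_1$: call a tip of $G(s_j)$ \emph{lagging} if fewer than $(1-\eta)\gamma_jN_j$ members of $\mathcal A_j$ approve it. There are at most $\eta/\gamma_{j+1}$ lagging tips.
\item For $J_1\le j<J$: each tip of $G(s_j)$ is approved by all but at most $m_j^{3/4}N_j$ members of $\mathcal A_j$.
\item For $j=J$: some member of $\mathcal A_J$ approves all of $G(s_J)$.
\end{itemize}
Let $\mathcal E_j$ be the event that $\mathcal E_0$ holds and stages $1,\dots,j$ succeed. Then $\mathcal E_{j}\in\F_{u_{j+1}}$.

\medskip\noindent
\emph{Step 1: on $\mathcal E_{j-1}$, every level $j$ issuer in $I_j$ has optimum at least $\gamma_j$, whatever its view.}

It suffices to exhibit one law on admissible sets with this value. The issuer does not have to know that law.

For $j=1$, take an anchor together with a uniformly chosen tip of $G(s_0)$. These blocks are in the issuer's view. By (\ref{eq:targets}), each target is approved with probability at least $1/L(s_0)\ge\gamma_1$.

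Now assume $\mathcal E_j$, with $1\le j<J$, and consider a level $j+1$ issuer in $I_{j+1}$. Its view contains $G(s_j)$ and $\mathcal A_j$. By (\ref{eq:targets}), it is enough to approve each tip of $G(s_j)$ with probability at least $\gamma_{j+1}$. Each member of $\mathcal A_j$ was $\beta_j$-current for its issuer and was issued at most $w_j+w_{j+1}+1$ earlier. If $j+1$ is not a refresh level, Lemma \ref{lem:inherit} shows that it is $\beta_{j+1}$-current for the present issuer. In that case every nonempty set of at most $k$ members of $\mathcal A_j$ is admissible.

Suppose that $j<J_1$. With probability $\eta$, take an anchor and a uniformly chosen lagging tip, if there is one. This approves each lagging tip with probability at least $\gamma_{j+1}$. With probability $1-\eta$, proceed as follows.
\begin{itemize}
\item If $j+1$ is a refresh level, take an anchor and a uniform member of $\mathcal A_j$. Overall, a tip that is not lagging is approved with probability at least $(1-\eta)^2\gamma_j\ge\gamma_{j+1}$.
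\item Otherwise take $k$ independent uniform members of $\mathcal A_j$. Put $x=(1-\eta)\gamma_j$, so that $kx\le\eta$. Overall, a tip that is not lagging is approved with probability at least
\[
(1-\eta)\big(1-(1-x)^k\big)\ge(1-\eta)kx(1-kx)\ge(1-\eta)^3k\gamma_j=\gamma_{j+1}.
\]
\end{itemize}

Suppose that $J_1\le j<J$. Then $j+1$ is not a refresh level. Take $k$ independent uniform members of $\mathcal A_j$. A given tip is missed with probability at most $m_j^{3k/4}\le m_j^{3/2}=1-\gamma_{j+1}$. This completes Step 1.

\medskip\noindent
\emph{Step 2: the probability that a stage fails.}

Condition on $\F_{u_j}$ and assume $\mathcal E_{j-1}$. The number of level $j$ blocks issued in $I_j$ is Poisson with mean $\pi_jpnw_j\ge2N_j$. It is less than $N_j$ with probability at most $e^{-N_j/4}$. In the remaining estimates, count any missing members of $\mathcal A_j$ as approving everything.

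Fix a tip $v$ of $G(s_j)$. By (\ref{eq:targets}), it is a target of every level $j$ issuer in $I_j$. By Step 1, each member of $\mathcal A_j$ approves $v$ with probability at least $\gamma_j$, conditionally on everything that precedes its draw. The number of members that approve $v$ therefore dominates a binomial variable with parameters $N_j$ and $\gamma_j$. No independence between different tips is needed below.

If $j<J_1$, the choice of $K$ shows that $v$ is lagging with probability at most
\[
e^{-\eta^2K(j+\ell)/2}\le\frac\eta8\,(2k)^{-j}e^{-\ell}.
\]
There are at most $\Lambda n$ tips, and $\Lambda n\gamma_{j+1}\le k^j$ by (\ref{eq:gamma}). By Markov's inequality, more than $\eta/\gamma_{j+1}$ tips are lagging with probability at most $2^{-j}e^{-\ell}/8$. Since $N_j\ge K(j+\ell)$, we also have $e^{-N_j/4}\le2^{-j}e^{-\ell}/8$. The stages $j<J_1$ thus contribute at most $e^{-\ell}/4$ in total.

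If $J_1\le j<J$, the number of members that miss $v$ is dominated by a binomial variable with mean $m_jN_j$. We have
\[
m_j^{3/4}\ge(1-\eta/k)^{-1/6}\,m_j,\qquad m_j^{3/4}N_j\ge(2\Lambda n)^{-1/2}n^{3/4}.
\]
The upper Chernoff bound and a union bound show that some tip is missed too often with probability at most $\Lambda n\,e^{-cn^{1/4}}$.

If $j=J$, each member of $\mathcal A_J$ misses some tip of $G(s_J)$ with conditional probability at most $\Lambda n\,m_J=1/2$. All of them do so with probability at most $2^{-N_J}$.

There are at most $C\ln\ln n$ stages with $j\ge J_1$. Since $\ell\le n^{1/5}$, they contribute at most $e^{-\ell}/4$ for large $n$, including the terms $e^{-N_j/4}$. Hence $\mathcal E_J$ has conditional probability at least $1-e^{-\ell}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Given $s\ge0$, choose $u_1$ so that $s_J=s+\beta^*+1$. By Lemma \ref{lem:tips}, $\mathcal E_0$ fails with probability at most $(J+1)e^{-cn}\le e^{-\ell}/2$. By Lemma \ref{lem:merge}, with probability at least $1-e^{-\ell}$ some honest block $b$ issued in $I_J$ approves all of $G(s_J)$.

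On this event, consider any honest node issuing at a time $t\ge u_{J+1}+\beta^*$. The block $b$ lies in $V(t-\beta^*)$ and approves $V(s_J)$, so $H(t-\beta^*)\ge s_J$. The node's new block is $\beta^*$-current. It therefore approves
\[
V(s_J-\beta^*)=V(s+1)\supseteq B(s).
\]
Thus all blocks of $B(s)$ are confirmed at time $u_{J+1}+\beta^*$. By the definitions, (\ref{eq:gamma}) and (\ref{eq:windows}),
\begin{align*}
u_{J+1}+\beta^*-s&=a_J+w_J+\sigma+2\beta^*+2\\
&=(1+\sigma)J+2\sum_{j=1}^Jw_j+2\beta^*+2\\
&\le(1+\varepsilon/2)(1+\sigma)\log_kn+C(\ell+\ln\ln n).
\end{align*}
For large $n$ this is at most $(1+\varepsilon)(1+\sigma)\log_kn+C\ell$, as required.

Finally, let $A$ be the event that all blocks of $B(s)$ are eventually confirmed. Apply the preceding argument to $s'\ge s$, conditionally on $\F_{i_0D}$, and let $s'\to\infty$ through the integers. The second part of Lemma \ref{lem:tips} gives $\PP(A\mid\F_{i_0D})\ge1-e^{-\ell}$ almost surely, for every $i_0$. By L\'evy's zero--one law, $\PP(A)=1$. Taking $s=1,2,\dots$ completes the proof.
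\end{proof}

\section{Implementation Details}\label{sec:impl}

Algorithm \ref{alg:main} needs no identities and no messages other than the blocks. A block does not announce its level, so the adversary gains nothing by lying about it. The common clock is used only to compute $t\bmod D$ at level $0$. Only a fraction $\delta$ of the issuers perform the optimisation. It is a linear programme with one variable for each admissible set, so for fixed $k$ its size is polynomial in the size of the view.

The results are asymptotic, and we report no simulations. The constants in (\ref{eq:const}) were chosen to keep the proofs short, and they are very large. With these values the tip pool is far larger than under uniform selection, and the term $C\ell h$ dominates the confirmation time at any realistic load. The optimisation is also much heavier than the controller of \cite{FPKS}. A deployment would need tuned thresholds and a cheaper substitute for the linear programme.

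\section{Conclusions and Future Lines of Research}\label{sec:concl}

For anonymous one-block issuers at high load, facing a rate-limited adversary that sees blocks in flight, $pk=1$ is the threshold for all rules. Above it, feedback confirms every block while using nearly the least possible number of parents. With a common view, the best achievable confirmation time is $h\log_k(\lambda h)$ to first order, whether or not the ledger is under attack.

Several questions remain. For $\sigma>0$ we have shown only that the optimal coefficient of $\log_k(\lambda h)$ lies between $h$ and $h+\sigma$. The critical case $pk=1$ is not covered, and neither is an adversary that can save its writing power for an arbitrarily large burst. Finally, persistent identities or verifiable sampling of parents fall outside (A1). It would be useful to know how far they can move the threshold while keeping the confirmation time logarithmic.

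\begin{thebibliography}{99}

\bibitem{FPKS}
P.~Ferraro, A.~Penzkofer, C.~King, and R.~Shorten, ``Feedback control for distributed ledgers: An attack mitigation policy for DAG-based DLTs,'' arXiv:2204.11691, 2022.

\bibitem{Popov}
S.~Popov, ``The Tangle,'' white paper, version 1.3, 2017.

\bibitem{CPMS}
D.~Camargo, A.~Penzkofer, S.~M\"uller, and W.~Sanders, ``Mitigation of liveness attacks in DAG-based ledgers,'' arXiv:2305.01207, 2023.

\bibitem{Zhao}
L.~Zhao \emph{et al.}, ``An attack resilient policy on the tip pool for DAG-based distributed ledgers,'' arXiv:2304.06369, 2023.

\bibitem{MARR}
S.~M\"uller, I.~Amigo, A.~Reiffers-Masson, and S.~Ruano-Rinc\'on, ``Stability of local tip pool sizes,'' arXiv:2302.01625, 2023.

\bibitem{DG}
P.~S. Dey and A.~Gopalan, ``On an asymptotic criterion for blockchain design: The asynchronous composition model,'' arXiv:2202.05080, 2022.

\bibitem{FKD}
J.~Feng, C.~King, and K.~R. Duffy, ``Almost sure one-endedness of a random graph model of distributed ledgers,'' arXiv:2309.07774, 2023.

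\bibitem{Kusmierz}
B.~Ku\'smierz, W.~Sanders, A.~Penzkofer, A.~Capossele, and A.~Gal, ``Properties of the Tangle for uniform random and random walk tip selection,'' in \emph{Proc. IEEE International Conference on Blockchain}, 2019, pp. 228--236.

\bibitem{Masses}
M.~Anoprenko, A.~Tonkikh, A.~Spiegelman, P.~Kuznetsov, A.~Zinovyev, and K.~Shprenger, ``DAGs for the masses,'' arXiv:2506.13998, 2025.

\bibitem{Clownfish}
F.~Wang, J.~Yu, Z.~Cai, and Z.~Fang, ``Clownfish: Scaling DAG-based BFT consensus via sparse edges,'' arXiv:2606.04687, 2026.

\bibitem{DS}
D.~Dolev and H.~R. Strong, ``Authenticated algorithms for Byzantine agreement,'' \emph{SIAM Journal on Computing}, vol.~12, no.~4, pp. 656--666, 1983.

\bibitem{Hajek}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, no.~3, pp. 502--525, 1982.

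\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

\bibitem{GSWV}
A.~Gopalan, A.~Sankararaman, A.~Walid, and S.~Vishwanath, ``Stability and scalability of blockchain systems,'' \emph{Proc. ACM on Measurement and Analysis of Computing Systems}, vol.~4, no.~2, 2020.

\bibitem{PSS}
R.~Pass, L.~Seeman, and a.~shelat, ``Analysis of the blockchain protocol in asynchronous networks,'' in \emph{Proc. EUROCRYPT}, 2017, pp. 643--673.

\bibitem{Cullen}
A.~Cullen, P.~Ferraro, W.~Sanders, L.~Vigneri, and R.~Shorten, ``Access control for distributed ledgers in the Internet of Things: A networking approach,'' \emph{IEEE Internet of Things Journal}, 2021.

\end{thebibliography}

\end{document}
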